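# FIXED SCAN ORDERS FOR CONSTANT-STEP COORDINATE DESCENT WITH NONNEGATIVITY CONSTRAINTS: A SQUARE-ROOT LAW, UP TO LOGARITHMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sequential reconstruction algorithm needs an order in which to scan its $p$ pixels and a relaxation factor $\omega$. This report determines the best worst-case performance of scan orders that are fixed in advance. The algorithm is proximal coordinate descent in complete sweeps with a constant step $\omega\in[1/p,1]$. The objective is a smooth convex function, whose curvature is bounded by one matrix with unit diagonal, plus a separable convex term such as a nonnegativity constraint. Random pixel selection gives an error of order $R^2/m$ after $m$ sweeps, where $R$ is the diameter of the initial level set. We prove that, for $m\ge p^2$, the best schedule with a period of at most $M$ sweeps is slower by the factor
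$$\frac1\omega+\frac{\omega p^2}{\min(M,p)},$$
up to a power of $\log(pM)$. Explicit orders attain this factor without logarithms, and the lower bound uses only nonnegativity constraints. Thus the optimal slowdown over schedules of polynomial period is $\sqrt p$, up to logarithms, and attaining it requires under-relaxation. The constraints are responsible: without them, one schedule of polynomial period loses only a factor $O(\log^3p)$ on the entire class.

## I. INTRODUCTION

Algorithms that update one parameter at a time are used in emission and transmission tomography, image restoration, and sparse regression. They handle coupled penalties easily, and they enforce nonnegativity by clipping. Fessler and Hero [1] developed space-alternating generalized EM (SAGE) algorithms of this type for Poisson data, and proved global convergence under nonnegativity constraints.

Two choices in [1] were made empirically. The authors alternated among four raster scan orders, and they found that the coordinate-wise Newton method of Bouman and Sauer [2] was fastest when under-relaxed. They also warned that intuition from unconstrained optimization may fail in the presence of nonnegativity. This report shows that, in the worst case, these three matters are linked. The number of orders determines the best relaxation, and nonnegativity limits what additional orders can achieve.

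Rules for choosing the next pixel fall into three categories: 1) *greedy* rules, 2) *random* rules, and 3) *fixed* schedules. Greedy rules [3] inspect the whole gradient at every step, and we do not consider them. Random rules have an error bound per sweep that does not involve the number $p$ of pixels [4–6]. Random permutations are analysed in [7, 8].

Bounds for the cyclic order are given in [9–11]. For the class studied here, no earlier bound for fixed schedules that we know of improves on gradient descent in the worst case, and gradient descent can be $p$ times slower than random selection. Sun and Ye [12] showed that the unrelaxed cyclic order can be $p^2$ times slower on quadratics. Xiao, Xiao and Sun [13] showed the same for symmetrized orders. Both papers ask whether some deterministic variant can match random selection. Oswald and Zhou [14] obtained improved orders for linear systems, but their orders depend on the matrix. Kamri *et al.* [15] observed numerically, for an accelerated two-block method, that each fixed sequence has its own bad function.

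We answer the question of Sun and Ye for fixed sweeps of polynomial period with a constant step, on a class of nonquadratic objectives. Without constraints, a fixed schedule comes within $O(\log^3p)$ of random selection. With nonnegativity constraints, every such schedule loses a factor $\sqrt p$, up to logarithms, and explicit orders lose only $O(\sqrt p)$. Woodworth and Srebro [16] found a square-root gap between deterministic and randomized methods for finite sums. Their oracle model is different from ours, and their gap is not caused by constraints.

Section II defines the problem and the algorithm. Section III gives the upper and lower bounds for constrained problems, which are the main contributions of this report. Section IV treats unconstrained problems, and Section V discusses the scope of the results. The proofs are in three appendices.

## II. SEQUENTIAL UPDATES

### A. Problem

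Let $p\ge2$. We minimize
$$F(x)=f(x)+\sum_{k=1}^p\psi_k(x_k),\qquad f(x)=v'x+\varphi(Bx),\tag{1}$$
over $x\in\mathbb R^p$, under the following assumptions.

**Assumption 1:** The function $\varphi$ is convex with a 1-Lipschitz gradient, and the columns $b_k$ of $B$ have Euclidean norm at most 1. Each $\psi_k$ is closed, proper and convex.

**Assumption 2:** The value $F(x^0)$ at the starting point is finite, and the level set $\{x:F(x)\le F(x^0)\}$ has diameter $R\in(0,\infty)$.

We write $\hat x$ for a minimizer and call $F(x)-F(\hat x)$ the *error*. A nonnegativity constraint corresponds to $\psi_k=0$ on $[0,\infty)$ and $\psi_k=+\infty$ elsewhere.

Assumption 1 covers the negative penalized log-likelihood of [1] when the background rates $r_n$ are positive and the convex potential functions have bounded curvature. Indeed, the term $l+r_n-y_n\log(l+r_n)$ has curvature at most $y_n/r_n^2$ for $l\ge0$, and it can be continued linearly to $l<0$. One absorbs these curvature bounds into the rows of $B$, and then rescales the pixels to normalize the columns.

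### B. Algorithm

Fix $\omega\in(0,1]$. The *$\omega$-update* of pixel $k$ replaces $x_k$ by
$$\arg\min_\xi\Big\{\partial_kf(x)(\xi-x_k)+\frac{(\xi-x_k)^2}{2\omega}+\psi_k(\xi)\Big\}.\tag{2}$$
Under a nonnegativity constraint this is $[x_k-\omega\,\partial_kf(x)]_+$. It is a generalized SAGE step in the sense of [1, Section II], with a quadratic functional. The curvature $1/\omega$ plays the role of the Fisher information of the hidden data.

Our upper bound needs only two properties of an update. Suppose that it takes $x$ to $x^+$ by changing pixel $k$ by $\delta$.

**Condition 1:** $F(x)-F(x^+)\ge\delta^2/(2\omega)$.

**Condition 2:** Some $s\in\partial_kf(x^+)+\partial\psi_k(x_k^+)$ satisfies $|s|\le\Lambda|\delta|/\omega$.

Both hold if the quadratic in (2) is replaced by any tangent majorizer of $f$ along pixel $k$ whose curvature lies in $[1/\omega,\Lambda/\omega]$, where $\Lambda\ge\omega$. Strong convexity of the majorizer gives Condition 1. For Condition 2, let $s$ be the change in $\partial_kf$ minus the change in the derivative of the majorizer. These two changes have the same sign, and each is at most $\Lambda|\delta|/\omega$ in size.

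Thus the $\omega$-update has $\Lambda=1$. The PML-SAGE-5 update of [1], with positive background and the quadratic roughness penalty, satisfies both conditions with constants $\omega$ and $\Lambda$ that depend on the level set.

### C. Choosing Scan Orders

A *sweep* updates every pixel once. A *schedule* is a sequence of orders, one for each sweep, chosen without knowledge of $F$. It has *period* $M$ if it repeats after $M$ sweeps.

Let $e_m$ denote the error after $m$ sweeps. For a given schedule and the $\omega$-update, define the worst-case error
$$\mathcal E_m=\sup e_m/R^2,$$
where the supremum is over all $F$ and $x^0$ that satisfy Assumptions 1 and 2.

The benchmark is independent uniform selection with $\omega=1$. After $mp$ steps its expected error is at most $(R^2/2+e_0)/(m+1)$ [6, Theorem 1]. Applying this bound to each of the first $\lfloor m/2\rfloor$ batches of $p$ steps, and then to the rest, gives
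$$2\big(R^2+2^{-\lfloor m/2\rfloor}e_0\big)/m.$$
We therefore call $m\mathcal E_m$ the *slowdown* of the schedule.

## III. CONSTRAINED PROBLEMS

### A. Stride Orders

Choose a prime $q$ with $2p<q<4p$, and let $\bar p=(q-1)/2$. Write $\langle a\rangle$ for the distance from an integer $a$ to the nearest multiple of $q$. For $1\le j\le\bar p$, the map $\tau\mapsto\langle j\tau\rangle$ permutes $\{1,\dots,\bar p\}$.

**Stride Schedule with Period $M\le p$**

```
Repeat {
    for j = 1, ..., M {
        for τ = 1, ..., (q-1)/2 {
            k = <jτ>
            if k ≤ p, update pixel k
        }
    }
}
```

**Theorem 1:** *Suppose that Assumptions 1 and 2 hold, and that every update satisfies Conditions 1 and 2 with constants $\omega,\Lambda>0$. Use the stride schedule with period $M\le p$, and put*
$$\sigma=\frac{\Lambda^2}{\omega}+\frac{\omega p^2}{M},\qquad m_0=2M+12\,\omega p\sqrt M .$$
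*Then for every positive multiple $m$ of $M$,*
$$e_m\le\max\big\{64\,\sigma R^2/m,\ 2^{-m/m_0}e_0\big\}.$$
*If also $F(x)-F(\hat x)\ge\frac\rho2\|x-\hat x\|^2$ on the level set, with $\rho>0$, then*
$$e_m\le e_0\exp\Big(-\frac{m}{m_0+8\sigma/\rho}\Big).$$

For the $\omega$-update with $\omega=\sqrt M/p$, we obtain $\sigma=2p/\sqrt M$ and $m_0=14M$.

### B. A Lower Bound for Every Schedule

**Theorem 2:** *There is an absolute constant $c>0$ with the following property. Consider any schedule with period $M$ and any $\omega\in(0,1]$. Put $\mu=\min(M,p)$, and let $m\ge\omega p^2/\mu$ be an integer. Then the $\omega$-update has*
$$m\,\mathcal E_m\ \ge\ \frac{c}{\log^{52}(pM)}\Big(\frac1\omega+\frac{\omega p^2}{\mu}\Big).$$
*This holds even if every $\psi_k$ is required to be the nonnegativity constraint.*

The first $m$ sweeps of any schedule agree with those of a schedule with period $m$. Hence every schedule, periodic or not, satisfies
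$$\mathcal E_m\ge\frac{c\sqrt p}{m\log^{52}(pm)}\qquad\text{for all }m\ge p\text{ and }\omega\in(0,1].$$

The hard objective has two kinds of pixels. The *drifting* pixels carry the error. Their average derivative is always large, but the derivative of each one is small whenever its turn comes. This requires the gradient to change rapidly while $F$ hardly decreases.

For a smooth convex function, such a change requires large derivatives at pixels that are about to move or have just moved. The *timing* pixels provide them. They form a few groups, and each group receives short positive pulses in its derivative. A pixel leaves zero only when the schedule will not visit it during a pulse. The other members of its group rest at zero, where the constraint prevents them from responding to the pulse.

### C. The Optimal Slowdown

**Corollary:** *Let $1/p\le\omega\le1$, $M\ge1$ and $m\ge p^2$, and put $\sigma=1/\omega+\omega p^2/\min(M,p)$. Over all schedules with period at most $M$,*
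$$\frac{c\,\sigma}{\log^{52}(pM)}\ \le\ \min\, m\,\mathcal E_m\ \le\ C\sigma ,$$
*where $c$ and $C$ are positive absolute constants.*

| Period | Slowdown at $\omega=1$ | Best $\omega$ | Slowdown at best $\omega$ |
|---|---|---|---|
| Bounded (e.g. 1 or 4) | $p^2$ | $1/p$ | $p$ |
| $M\le p$ | $p^2/M$ | $\sqrt M/p$ | $p/\sqrt M$ |
| $M\ge p$, polynomial in $p$ | $p$ | $1/\sqrt p$ | $\sqrt p$ |

TABLE I. Slowdown of the best fixed schedule, up to constants and logarithms.

## IV. UNCONSTRAINED PROBLEMS

One might attribute Theorem 2 to the freedom in choosing $\varphi$, which has enough parameters to encode any schedule. The next result shows that this freedom alone costs at most logarithmic factors.

**Theorem 3:** *For every $p\ge2$ there are a schedule with period $M=O(p^2\log^3p)$ and a step $\omega$ of order $1/\log^3p$ with the following property. If Assumptions 1 and 2 hold and every $\psi_k$ is zero, then the $\omega$-update satisfies*
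$$e_m\le C R^2\log^3p\,/\,m$$
*for every positive multiple $m$ of $M$, where $C$ is an absolute constant.*

The proof shows that such a schedule exists but does not make it explicit. By Theorem 2, the same schedule loses a factor $\sqrt p$, up to logarithms, once nonnegativity constraints are allowed.

## V. DISCUSSION

The design principle of [1] is to make the hidden data as uninformative as possible, which means making the curvature of the functional small. Table I shows how far this principle can be taken with fixed orders in the worst case. With $M\le p$ orders, the best curvature is about $p/\sqrt M$ times the coordinate curvature bound. More orders permit a smaller curvature, but only down to about $\sqrt p$.

The results have several limits.

- Theorem 1 applies to PML-SAGE-5, but Theorem 2 concerns the $\omega$-update. Its hard objective belongs to the class (1) and is not a Poisson log-likelihood. We have not shown that the gap occurs for Poisson likelihoods or for constrained quadratics.
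- Theorem 2 assumes complete sweeps and a constant step. It does not cover exact line searches or momentum. For $\omega<1$ it also does not cover relaxation applied after clipping, which is the form used for the Newton method in [1].
- We have not optimized the exponent 52, so the lower bound is a statement about growth in $p$. It leaves open what exponentially long schedules can do.

The stride schedule costs one modular addition per index and stores no permutations. We have not tested it on tomographic data.

## VI. APPENDIX I: STRIDE ORDERS

Let $\tau_j(k)$ be the position of $k$ in the $j$th stride order, so that $\langle j\tau_j(k)\rangle=k$. The first lemma says that slowly varying functions of position in different orders are nearly orthogonal. Its sum over multipliers is familiar from the theory of lattice rules [17].

**Lemma 1:** *Let $J\subseteq\{1,\dots,\bar p\}$. For $j\in J$, let $V_j$ map $\{1,\dots,\bar p\}$ into a Euclidean space, with $\sum_\tau V_j(\tau)=0$. Then*
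$$\sum_{k=1}^{\bar p}\Big\|\sum_{j\in J}V_j(\tau_j(k))\Big\|^2\le p^2\sum_{j\in J}\sum_{\tau=1}^{\bar p-1}\|V_j(\tau+1)-V_j(\tau)\|^2 .$$

*Proof:* It suffices to treat real-valued functions. Extend $V_j$ to an even function on $\mathbb Z_q$ with $V_j(0)=V_j(1)$. The sum of its squared increments around the cycle is twice the sum along the original path.

Put $S(k)=\sum_jV_j(j^{-1}k)$. The left side of the lemma equals $\frac12\sum_{k\ne0}S(k)^2$. Since $\sum_{k\neq0}S(k)=0$, subtracting a constant from $S$ cannot decrease this quantity. By Parseval's identity it is therefore at most $\frac12\sum_{\xi\ne0}|\hat S(\xi)|^2$, where the hat denotes the unitary Fourier transform.

Now $\hat S(\xi)=\sum_j\hat V_j(j\xi)$. With $\lambda(l)=4\sin^2(\pi l/q)$, the Cauchy–Schwarz inequality gives
$$|\hat S(\xi)|^2\le\Big(\sum_{j\in J}\frac1{\lambda(j\xi)}\Big)\sum_{j\in J}\lambda(j\xi)\,|\hat V_j(j\xi)|^2 .$$
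The residues $\pm j\xi$ are distinct, so the first factor is at most
$$\frac12\sum_{l=1}^{q-1}\frac1{\lambda(l)}=\frac{q^2-1}{24}\le p^2.$$
Finally, $\sum_\xi\lambda(j\xi)|\hat V_j(j\xi)|^2$ is the sum of the squared increments of $V_j$ around the cycle. □

**Lemma 2:** *Suppose that one period decreases $F$ by $D$ and ends with error $e$, and that its iterates lie within distance $R_0$ of $\hat x$. Then*
$$e\le2R_0\sqrt{\sigma D/M}+3\omega pD/\sqrt M .$$

*Proof:* Let $x^j$ be the iterate after sweep $j$ of the period. Put $w^j=x^j-\hat x$, $\delta^j=x^j-x^{j-1}$ and $\|\delta\|^2=\sum_j\|\delta^j\|^2$. By Condition 1, $\|\delta\|^2\le2\omega D$.

Let $x^{j,\tau}$ be the iterate after position $\tau$ of sweep $j$, counting skipped positions, and put $y^{j,\tau}=\nabla\varphi(Bx^{j,\tau})$. We have $\|B(x^j-x^{j,\tau})\|^2\le p\|\delta^j\|^2$. Convexity and smoothness therefore give, for every $\tau$,
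$$f(x^j)-f(\hat x)\le\nabla f(x^{j,\tau})'w^j+\tfrac p2\|\delta^j\|^2 .$$
Condition 2 gives numbers $s_k^j$ with $|s^j_k|\le\Lambda|\delta_k^j|/\omega$ and
$$\psi_k(x_k^j)-\psi_k(\hat x_k)\le\big(s_k^j-\partial_kf(x^{j,\tau_j(k)})\big)w_k^j .\tag{3}$$

Average the first inequality over $\tau$ and add (3) for all $k$. Let $V_j(\tau)$ be the mean of $y^{j,\cdot}$ minus $y^{j,\tau}$. Then
$$e\le(s^j)'w^j+\sum_kw_k^j\,b_k'V_j(\tau_j(k))+\tfrac p2\|\delta^j\|^2 .\tag{4}$$

We sum (4) over $j$. Since $w^j=w^1+\sum_{l=2}^j\delta^l$, the middle terms add up to
$$\sum_kw^1_k\,b_k'\sum_{j\ge1}V_j(\tau_j(k))+\sum_{l\ge2}\sum_k\delta_k^l\,b_k'\sum_{j\ge l}V_j(\tau_j(k)).$$
The squared increments of $V_j$ sum to at most $\|\delta^j\|^2$. By Lemma 1, the last display is at most $(R_0+\sqrt M\|\delta\|)\,p\|\delta\|$. Hence
$$Me\le R_0\Big(\frac{\Lambda\sqrt M}{\omega}+p\Big)\|\delta\|+\frac32\,p\sqrt M\,\|\delta\|^2 .$$
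The lemma follows because $2\omega(\Lambda\sqrt M/\omega+p)^2\le4M\sigma$. □

**Lemma 3:** *Let $A>0$ and $0<\kappa\le1$. If nonnegative numbers satisfy $a_{j-1}-a_j\ge\min(a_j^2/A,\ \kappa a_j)$ for $j=1,\dots,l$, then $a_l\le\max(4A/l,\ 2^{-\kappa l/2}a_0)$.*

*Proof:* Assume $a_l>0$. For each $j$, either $a_{j-1}\ge(1+\kappa)a_j\ge2^\kappa a_j$, or else $a_{j-1}<2a_j$ and $1/a_j-1/a_{j-1}\ge1/(2A)$. One of these alternatives occurs at least $l/2$ times. □

*Proof of Theorem 1:* By Lemma 2 with $R_0=R$, the errors at the ends of the periods satisfy the hypothesis of Lemma 3 with $A=16\sigma R^2/M$ and $\kappa=2M/m_0$. This gives the first bound.

For the second bound, let $e^-=e+D$ be the error at the start of a period, and take $R_0^2=2e^-/\rho$. Lemma 2 gives
$$e^--D\le\frac{e^-}2+\frac{4\sigma D}{\rho M}+\frac{3\omega pD}{\sqrt M}.$$
Hence $D\ge e^-M/(m_0+8\sigma/\rho)$. □

*Proof of the Corollary:* The lower bound is Theorem 2. For the upper bound we may assume $M\le p$. Convexity of $f$ at $x^1$, together with (3), gives
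$$e_1\le(1/\omega+p)R\|\delta^1\|\le2pR^2.$$
Apply Theorem 1 from the end of the first period. At least $m/3$ of the remaining sweeps lie in complete periods, and $m_0\le14p^{3/2}\le14m^{3/4}$. Thus
$$m\mathcal E_m\le\max\big\{192\,\sigma,\ 2m^{3/2}\,2^{-m^{1/4}/42}\big\}\le C\sigma.\qquad\square$$

## VII. APPENDIX II: THE LOWER BOUND

We first prescribe a trajectory and its gradients, and then construct a convex objective that produces them.

### A. Parameters

Take $F(x)=\sum_kx_k$ on the nonnegative orthant and $x^0=(2m\omega,0,\dots,0)$. Then $e_m=m\omega$ and $R^2=8m^2\omega^2$, so
$$m\mathcal E_m\ge1/(8\omega).\tag{5}$$

Let $Z=\lceil C_0\log(pM)\rceil$, where $C_0$ is a sufficiently large absolute constant. Below, $c>0$ and the constants in $O(\cdot)$ are absolute and do not depend on $C_0$.

If $\omega p<Z^{26}\sqrt\mu$, then $\omega p^2/\mu<Z^{52}/\omega$, and (5) proves the theorem. We therefore assume that $\omega p\ge Z^{26}\sqrt\mu$, and set
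$$W=\lceil Z^{25}/\omega\rceil,\qquad\Delta=Z^{19}/W,\qquad h=\Delta/\omega\le Z^{-6},\qquad\nu=W/Z^{13}.$$

Extend the schedule periodically to all integer times. Cut each sweep into $n$ consecutive *pieces*, with $n$ a multiple of 100. The last two pieces have $W$ steps each, and the others have between $3W$ and $4W$ steps. This is possible because $p/W\ge Z\sqrt\mu/2$ is large. Note that $p/(4W)\le n\le p/W$. We index the pieces by consecutive integers.

In each sweep, place a *switch* just before its $(n/2)$th piece and another just before its $n$th piece. The switches cut time into *blocks* of $n/2$ pieces. A switch is *clear* for a pixel if the pixel is visited in neither adjacent piece. Every pixel has a clear switch in every sweep.

A *gap* of a pixel is the time between two consecutive visits. We denote it by $(u,u^+)$, where $u$ and $u^+$ are the pieces containing those visits. A gap is *good* if it contains a clear switch and $u^+-u\ge3$.

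A gap is good whenever it begins outside the last two pieces of a sweep. It is also good whenever it ends in one of the last two pieces of a sweep. Consequently at least $W$ good gaps end in every piece.

Independently for each pixel, call it *drifting* with probability $1/2$. Otherwise call it a *timing* pixel, and put it in one of $Z^{13}$ groups, chosen uniformly. Since $\nu\ge Z^{12}$, Chernoff's inequality and a union bound allow us to fix an outcome such that:

- the number $p_d$ of drifting pixels is at least $p/3$;
- in every piece, every group has at most $4\nu$ visits, and at least $\nu/4$ of them end good gaps.

Finally, put
$$\gamma=\frac n{\sqrt\mu},\qquad\eta=\frac{Z^{14}\sqrt\mu}{p_d},\qquad\gamma_0=\frac\eta\omega .$$
Then $\gamma\ge Z/8$, $\gamma_0\le3Z^{-12}$, and
$$\gamma\eta p_d=Z^{14}n,\qquad\gamma\eta W=O(Z^{14}),\qquad\gamma_0\eta W=O(Z^{13}).\tag{6}$$

### B. The Trajectory

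Each drifting pixel equals $2m\eta$ at time zero and decreases by $\eta$ at every visit. We use this rule for all integer times, although only the first $m$ sweeps will be run.

The timing pixels move periodically, with a period of $I=100Mn$ pieces. For each group, independently, make the following random choices on one period and extend them periodically:

- a scale $L$, uniform among the powers of two in $[1,n]$;
- an independent fair sign for each block;
- an independent *mark* on each piece, present with probability $Z^{-3}/L$.

The *pulse function* of the group is
$$T(i)=\max_{\text{marks }l}\,[L-|i-l|]_+ ,$$
with $T=0$ if there are no marks. It is 1-Lipschitz and at most $n$. A *run* is a maximal string of negative blocks.

A gap $(u,u^+)$ of a pixel in the group is *selected* if the following three requirements hold.

(a) Piece $u$ lies in a run of at most five blocks that ends inside the gap and is followed by five positive blocks. Both switches bounding the run are clear for the pixel.

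(b) $T$ vanishes at $u^+$. It also vanishes at, and next to, each piece of the run in which the pixel is visited.

(c) Some mark $l$ with $u<l<u^+$ is within $1001L$ of $u$ or of $u^+$. Such a mark is called a *trigger*.

Each selected gap produces an *excursion*. The pixel rises from zero by $\Delta$ at each visit in the run, and it returns to zero at the visit in $u^+$. Outside its excursions the pixel is zero.

A run of five blocks meets at most four sweeps, so the pixel never exceeds $4\Delta$. An excursion attains its peak exactly during its selected gap. By (a), the excursions of a pixel do not overlap. By (b), a pixel moves only in pieces where $T=0$.

For a good gap, (a) has probability at least $2^{-11}$. To see this, choose a clear switch in the gap and another in the sweep preceding the one that contains $u$. Then prescribe the signs of the at most five blocks between them, of the block before, and of the five blocks after.

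Write $T_k$ for the pulse function of the group of pixel $k$. Write $x^{[i]}$ for the prescribed state at the start of piece $i$. In Lemmas 4 and 5, $x$ is the prescribed state just before an arbitrary step of piece $j$, and
$$2\le|i-j|\le I/2,\qquad d=\min(|i-j|,n).$$
We call the pair $(i,j)$ *exceptional* if $j<i\le j+1000$.

**Lemma 4:** *The random choices can be fixed so that, for all such $x$ and $i$, the sum*
$$Y=\sum_{k\ \mathrm{timing}}T_k(i)\,\big(x^{[i]}_k-x_k\big)$$
*is at least $-O(Z^{13})$ for exceptional pairs, and at least $cZ^{15}d^2$ for all other pairs.*

*Proof:* Fix the two times and one group.

*Size of the terms.* The term of pixel $k$ is zero unless the pixel moves between the two times. If it moves, then $T$ vanishes at some piece between $i$ and $j$, so $T(i)\le d$. At most $8\nu d$ pixels of the group are visited between the two times. Each of their terms has absolute value at most $4\Delta d$.

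*Negative terms.* Condition on $L$. Consider the five visits of $k$ before, and the five visits after, each of the two times. Let $\mathcal N_k$ be the set of pieces within $1002L$ of one of these visits or of $i$. Then $|\mathcal N_k|=O(L)$.

Suppose that the term of $k$ is negative. Then there is a mark $l$ with $|l-i|<L$, and the pixel is in an excursion in state $x$. The triggers of that excursion lie in $\mathcal N_k$.

No such trigger is congruent to $l$ modulo $I$. Otherwise, since $T$ vanishes at both ends of the selected gap, a translate of piece $i$ by a multiple of $I$ would lie inside that gap. Then $x_k^{[i]}$ would be the peak value of the excursion, and the term would be nonnegative.

Thus $\mathcal N_k$ contains two incongruent marks, which has probability $O(Z^{-6})$. The negative terms of the group therefore have expected total at least $-O(Z^{-6}\Delta\nu d^2)$.

*Positive terms.* Call a pixel *favorable at scale $L$* if it has a good gap $(u,u^+)$ with
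$$u\le i-L-\lfloor L/2\rfloor-1,\qquad u^+\ge i+L+\lfloor L/2\rfloor,$$
and one end of this gap lies strictly between $i$ and $j$ and within $1000L$ of $i$.

For a favorable pixel, consider the event that (a) holds for this gap and that $\mathcal N_k$ contains exactly one mark modulo $I$, lying within $L/2$ of $i$. Given $L$, this event has probability at least $cZ^{-3}$. On this event the gap is selected and $T(i)\ge L/2$.

Any excursion in progress in state $x$ must have the same trigger modulo $I$, so it is a translate of the same excursion. The time of $x$ lies outside the selected gap, because one end of the gap separates it from piece $i$. It also lies outside all other translates of the gap, because $|i-j|\le I/2$. Hence $x_k^{[i]}-x_k\ge\Delta$, and the term is at least $L\Delta/2$.

It remains to count the favorable pixels for a pair that is not exceptional. If $2\le j-i\le1000$, take $L=1$. Every good gap ending in piece $i+1$ qualifies, which gives at least $\nu/4$ pixels.

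If $|i-j|>1000$, choose the scale $L$ with $1000L<d\le2000L$. Consider the $1000L$ pieces next to $i$ on the side of $j$. They meet at most two sweeps, so at least $125L\nu$ distinct pixels of the group are visited in them. Discard the at most $20L\nu$ pixels visited within $2L$ pieces of $i$. Discard also the at most $16\nu$ pixels whose gap over piece $i$ is not good. At least $L\nu$ pixels remain, and all are favorable.

There are at most $Z$ scales. For a pair that is not exceptional, the positive terms of the group therefore have expected total at least $cZ^{-4}\Delta\nu d^2$.

*Concentration.* The totals of the $Z^{13}$ groups are independent, and each is at most $32\Delta\nu d^2$ in absolute value. Moreover $Z^{13}\Delta\nu=Z^{19}$. Thus $EY\ge-O(Z^{13}d^2)$ always, and $EY\ge cZ^{15}d^2$ unless the pair is exceptional.

By Hoeffding's inequality, $Y<EY-Z^{13}d^2$ has probability at most $e^{-cZ}$. Up to periodicity there are at most $(100pM)^2$ pairs of times, so a union bound completes the proof. □

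### C. The Gradients

Fix the choices given by Lemma 4. We attach a vector $g_i\in\mathbb R^p$ to each piece $i$, periodically with period $I$.

*Timing pixels.* For a block $a$, let $\theta_a(i)=[1-2\,\mathrm{dist}(i,a)/n]_+$. This function equals 1 on block $a$ and vanishes outside $a$ and its two neighbors. Let $\mathcal A_k$ be the set of negative blocks that do not belong to the run of a selected gap of $k$. Define
$$g_{ik}=T_k(i)+\begin{cases}-h,&i\text{ in a negative block}\\4h,&i\text{ in a positive block}\end{cases}\ +\ 5h\sum_{a\in\mathcal A_k}\theta_a(i).\tag{7}$$
On the run of a selected gap of $k$ the last sum vanishes, so $g_{ik}=T_k(i)-h$. Everywhere else $g_{ik}\ge4h$. In all cases $g_{ik}=T_k(i)+O(h)$.

*Drifting pixels.* Let $\{\chi_a\}$ be the piecewise linear partition of unity with nodes at the multiples of $n/100$. At most $p/6\le p_d/2$ steps lie within 1000 pieces of the support of $\chi_a$. We can therefore choose periodic coefficients $\epsilon_{ka}\in[-1,1]$ that sum to zero over the drifting pixels and equal 1 for each drifting pixel visited in those steps. Define
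$$g_{ik}=\gamma-(\gamma-\gamma_0)\sum_a\epsilon_{ka}\chi_a(i).\tag{8}$$
These entries lie in $[\gamma_0,2\gamma]$ and sum to $\gamma p_d$ for every $i$. Furthermore, $g_{ik}=\gamma_0$ whenever $k$ is visited within 1000 pieces of $i$.

Now define the affine functions
$$\ell_i(x)=-Z^{14}i+g_i'(x-x^{[i]}).$$
The first identity in (6) gives $\ell_{i+I}=\ell_i$, so there are only finitely many of them.

**Lemma 5:** *For all $x$, $i$, $j$ and $d$ as above, $\ell_j(x)-\ell_i(x)\ge10^{-6}Z^{14}d^2$.*

*Proof:* We have
$$\ell_j(x)-\ell_i(x)=Z^{14}(i-j)+g_j'(x-x^{[j]})+g_i'(x^{[i]}-x).$$
A pixel that moves in piece $j$ has $g_{jk}=O(h)$ if it is a timing pixel, and $g_{jk}=\gamma_0$ if it is drifting. Hence the second term is $O(h\Delta W+\gamma_0\eta W)=O(Z^{13})$.

In the third term, the timing pixels contribute $Y+O(h\Delta Wd)=Y+O(Z^{13}d)$.

The drifting pixels contribute $Z^{14}(j-i)+O(Z^{14}d)$. Indeed, by (6), each complete sweep between the two times contributes exactly $Z^{14}n$, with the sign of $j-i$. Each of the $O(d)$ remaining pieces contributes $O(Z^{14})$.

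If the pair is not exceptional, the total is therefore at least $cZ^{15}d^2-O(Z^{14}d)\ge Z^{14}d^2$.

If the pair is exceptional, every drifting pixel that moves between the two times has $g_{ik}=\gamma_0$. Their contribution is then $O(Z^{13})$. The total is at least $2Z^{14}-O(Z^{13})\ge Z^{14}$, and $d\le1000$. □

**Lemma 6:** *There are vectors $v$ and $y_i=y_{i+I}$, and a matrix $B_0$ with columns of squared norm at most $1/2$, such that $g_i=v+B_0'y_i$ and*
$$\|y_i-y_j\|\le H\min(|i-j|,n),\qquad H^2=O(Z^{13}).$$

*Proof:* Let $v_k=\gamma$ for drifting pixels and $v_k=0$ otherwise. Put $d=\min(|i-j|,n)$.

The first two terms of (7) are common to a group. Give each group one row of $B_0$, equal to $1/2$ on its members and zero elsewhere. Let the corresponding entry of $y_i$ be twice the sum of those two terms. Each of these $Z^{13}$ entries changes by $O(d)$ between $i$ and $j$.

It remains to represent the sums over $a$ in (7) and (8). Their coefficients are $O(\gamma)$. At any piece only $O(1)$ of the functions $\theta_a$ and $\chi_a$ are nonzero, and each changes by $O(d/n)$ between $i$ and $j$.

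If $\mu=p$, use the rows of one half of the identity matrix. The $p$ corresponding entries of $y_i$ each change by $O(\gamma d/n)$.

If $\mu=M$, use one row for each of the $O(M)$ periodized functions $\theta_a$ and $\chi_a$. Let the entry of $y_i$ be $C\gamma\sqrt M$ times the value of the function, and divide its coefficients by the same factor. For a large absolute constant $C$, these rows add at most $1/4$ to each squared column norm.

In either case this part of $y_i$ changes in norm by $O(\gamma\sqrt\mu\,d/n)=O(d)$. □

### D. The Objective

We smooth a maximum of affine functions. This is a standard device for constructing hard smooth convex functions [18].

**Lemma 7:** *There is a function $f_0(x)=v'x+\varphi_0(B_0x)$, where $\varphi_0$ is convex with a 1-Lipschitz gradient, with the following two properties. Every gradient of $f_0$ is a convex combination of the $g_i$. At the prescribed state before any step of piece $j$, the gradient is a convex combination of $g_{j-1}$, $g_j$ and $g_{j+1}$.*

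*Proof:* Choose constants $\alpha_i$ such that $v'x+\alpha_i+y_i'B_0x=\ell_i(x)+\frac12\|y_i\|^2$. Let $\varphi_0$ be the Moreau envelope
$$\varphi_0(z)=\min_\zeta\Big\{\max_i(\alpha_i+y_i'\zeta)+\tfrac12\|z-\zeta\|^2\Big\}.$$
It is convex with a 1-Lipschitz gradient. Its gradient $\bar y$ at $z=B_0x$ is a convex combination of the $y_i$ that are active at $\zeta=z-\bar y$. The active indices are exactly those that maximize $\ell_i(x)+\frac12\|y_i-\bar y\|^2$.

Let $x$ be a prescribed state in piece $j$, and represent each index by an integer within $I/2$ of $j$. Let $i$ be an active index farthest from $j$, and put $d=\min(|i-j|,n)$. By Lemma 6, both $y_i$ and $\bar y$ are within $Hd$ of $y_j$. Hence
$$\ell_j(x)-\ell_i(x)\le\tfrac12\|y_i-\bar y\|^2\le2H^2d^2=O(Z^{13}d^2).$$
By Lemma 5, this forces $|i-j|\le1$. □

*Proof of Theorem 2:* Put $w=2m\eta$. On the nonnegative orthant, define
$$F(x)=f_0(x)+\tfrac14\sum_k[x_k-w]_+^2 .$$
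Appending $1/\sqrt2$ times the identity matrix to $B_0$ shows that Assumption 1 holds.

Since $m\ge\omega p^2/\mu$, we have $w\ge2Z^{14}\omega p/\sqrt\mu$. It follows that
$$w\ge\gamma\ge4h\ge4\Delta,\qquad w^2\ge\omega^2p\ge\Delta n.\tag{9}$$
In particular, the added sum and its gradient vanish on the first $m$ sweeps of the prescribed trajectory.

Start the algorithm at the prescribed state $x^0$. We claim by induction that it follows the prescribed trajectory. Apply Lemma 7 at each step.

- A drifting pixel sees the derivative $\gamma_0$, so it decreases by $\omega\gamma_0=\eta$.
- A timing pixel visited in the run of a selected gap sees the derivative $-h$, by (a) and (b). It rises by $\omega h=\Delta$.
- At any other visit of a timing pixel, all three relevant pieces lie outside its selected runs, because the bounding switches are clear. The derivative is at least $4h$, and the pixel is at most $4\Delta$. It is therefore clipped to zero.

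This proves the claim.

After $m$ sweeps, every drifting pixel equals $m\eta$. The drifting entries of every gradient of $f_0$ sum to $\gamma p_d$. Lowering all drifting pixels to zero therefore shows that
$$e_m\ge\gamma p_d\,m\eta .$$

It remains to bound $R$. Every partial derivative of $f_0$ is at least $-h$, so $f_0(x)\ge f_0(0)-h\sqrt p\,\|x\|$ on the orthant. The upper bounds on the entries of the $g_i$ give $F(x^0)\le f_0(0)+O(p\gamma w+p\Delta n)$. Also, $[x_k-w]_+^2\ge\frac12x_k^2-w^2$ for $x_k\ge0$. By (9), every point of the level set satisfies
$$\tfrac18\|x\|^2-w\sqrt p\,\|x\|\le O(pw^2).$$
Hence $R^2=O(pm^2\eta^2)$, and
$$m\mathcal E_m\ge c\,\frac\gamma\eta\ge c\,\frac{\omega p^2}{Z^{39}\mu}.$$
Together with (5), this proves the theorem. □

## VIII. APPENDIX III: UNCONSTRAINED PROBLEMS

We use two standard facts.

First, suppose that $f$ is convex on $\mathbb R^p$ and 1-smooth in the norm defined by a positive definite matrix $Q$. Then $y(x)=Q^{-1/2}\nabla f(x)$ satisfies [19, Theorem 2.1.5]
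$$\|y(x)-y(z)\|^2\le2\big(f(x)-f(z)-\nabla f(z)'(x-z)\big).\tag{10}$$

Second, suppose that independent positive semidefinite $N\times N$ matrices have norm at most $r$, and that their expectations sum to the identity. Then their sum has all its eigenvalues in $[1/2,2]$, except with probability at most $2Ne^{-1/(8r)}$ [20, Theorem 1.1].

Round the entries of $B'B$ toward zero to multiples of $1/p$, and add twice the identity. This gives a positive definite matrix $Q\succeq B'B$ with $Q_{kk}\le3$. It belongs to a fixed set $\mathcal Q$ of at most $(2p+1)^{p^2}$ matrices. If $u_k$ is the $k$th column of $Q^{1/2}$, then $\partial_kf=u_k'y$ and $\|u_k\|^2\le3$.

An *epoch* consists of $L$ sweeps, where $L$ is a power of two of order $\log^2p$ with a sufficiently large constant. Divide each sweep into $P$ time slots, where $P$ is a power of two in $[10Lp^2,20Lp^2]$. In a *random epoch*, each pixel chooses an independent uniform slot in each sweep. Pixels are updated in the order of their slots, with ties broken by index. Put
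$$s=\log_2(LP),\qquad K=L/8,\qquad\omega=1/(16sL).$$

**Lemma 8:** *Fix $Q\in\mathcal Q$. With probability at least $4/5$, a random epoch has the following property, simultaneously for all unconstrained problems associated with $Q$ and all starting points in their level sets. The epoch decreases $f$ by at least $\omega Le^2/(8R^2)$, where $e$ is the error at its end.*

*Proof:* The $LP$ slots are the leaves of a binary tree of dyadic intervals, of depth $s$. For a pixel $k$ and a slot $\tau$, form a vector $z(k,\tau)$ with one $p$-dimensional component for each interval. The root component is the $k$th unit vector. Any other component is $u_k$ if the interval contains $\tau$, and zero otherwise. Thus $\|z(k,\tau)\|^2\le1+3s$.

Let $\Sigma$ be the sum of $zz'$ over the $Lp$ visits. Apply the matrix inequality to $\Sigma+K\,\mathrm{Id}$ after normalizing by its expectation, splitting $K\,\mathrm{Id}$ into small deterministic summands. Here $r=(1+3s)/K$ and $N\le2LPp$. With probability at least $0.9$,
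$$E\Sigma\preceq2\Sigma+K\,\mathrm{Id},\qquad\Sigma\preceq2E\Sigma+K\,\mathrm{Id}.\tag{11}$$
With probability at least $0.95$, no two visits share a slot. Assume both events. The rest of the proof is deterministic.

Let $x_\tau$ be the iterate just before slot $\tau$. For each dyadic interval $J$, let $x_J$ be an iterate $x_\tau$, $\tau\in J$, with the smallest gradient norm. Form a vector $\zeta$ whose root component is $\nabla f(x_{\mathrm{root}})$ and whose component for any other $J$ is $y(x_J)-y(x_{\mathrm{parent}(J)})$. Let $\zeta_l$ retain only the components of depth at most $l$.

By telescoping, $z(k,\tau)'\zeta_l=\partial_kf(x_J)$, where $J$ is the interval of depth $l$ that contains $\tau$. Put
$$S_l=\zeta_l'\Sigma\zeta_l,\qquad G=\zeta'(E\Sigma)\zeta=\frac1P\sum_\tau\|\nabla f(x_\tau)\|^2 .$$
The choice of $x_J$ gives $\zeta_l'(E\Sigma)\zeta_l\le G$ and $\|\nabla f(x_{\rm root})\|^2\le G/L$. By (11),
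$$G\le2S_s+K\|\zeta\|^2,\qquad S_l\le2G+K\|\zeta\|^2\quad(0\le l\le s).\tag{12}$$

Let $S_l(J)$ be the part of $S_l$ contributed by visits in $J$. A step with derivative $g$ moves one pixel by $-\omega g$, and it decreases $f$ by between $\omega g^2/2$ and $\omega g^2$. For a child $J^\ast$ of an interval $J$ of depth $l$, (10) and the Cauchy–Schwarz inequality therefore give
$$\|y(x_{J^\ast})-y(x_J)\|^2\le2\omega\Big(S_s(J)+\sqrt{S_s(J)S_l(J)}\Big).$$
Summing over the tree and using (12),
$$\|\zeta\|^2\le G/L+8\omega s\,\big(2G+K\|\zeta\|^2\big).$$
By the choice of $K$ and $\omega$, this implies $K\|\zeta\|^2\le G/2$. Then (12) gives $S_s\ge G/4$, so the epoch decreases $f$ by at least $\omega G/8$. Finally, convexity gives $\|\nabla f(x_\tau)\|\ge e/R$, so $G\ge Le^2/R^2$. □

*Proof of Theorem 3:* Let one period consist of $\lceil Cp^2\log p\rceil$ independent random epochs, with $C$ large. By Hoeffding's inequality and a union bound over $\mathcal Q$, we can fix an outcome in which, for every $Q$, at least half of the epochs have the property in Lemma 8.

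If $m$ is a positive multiple of the period, the first $m$ sweeps contain at least $l=\lceil m/(2L)\rceil\ge p^2$ such epochs. The other epochs do not increase $f$. Since $\nabla f(\hat x)=0$ and $\|B\|^2\le p$, we have $e_0\le pR^2/2$. Lemma 3, with $\kappa=1$ and $A=8R^2/(\omega L)$, now gives
$$e_m\le\max\Big\{\frac{64R^2}{\omega m},\ pR^2\,2^{-l/2}\Big\}=O\Big(\frac{R^2\log^3p}{m}\Big).\qquad\square$$
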